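# Solving TV regularized problems at every resolution with learned step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled proximal gradient descent (PGD) has been observed to accelerate 1D Total Variation (TV) regression, and to work better in the *analysis* formulation than in the *synthesis* one. We ask how many layers such a network needs as the sampling grid is refined, when only its step sizes are learned. For smooth measurements with a non-degenerate dual certificate, we construct a data-independent schedule whose error after $T$ analysis layers is $O(e^{-c\sqrt T})$, with constants independent of the grid. We prove that this root-exponential rate is optimal among step-size schedules. On the same problems, the rate of PGD is exactly $T^{-2}$, and accelerated PGD cannot guarantee better than $T^{-4}$. In the synthesis formulation, no choice of step sizes gives a worst-case guarantee that is uniform in the grid.

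## 1 Introduction

TV regularization (Rudin et al., 1992) is a standard way to recover a piecewise constant signal from blurred measurements. In 1D its proximal operator, prox-TV, can be evaluated exactly and cheaply (Condat, 2013). Following the unrolling approach of Gregor and LeCun (2010), Cherkaoui, Sulam and Moreau (2020) used it as the non-linearity of a trainable network, LPGD-Taut. This network outperformed accelerated PGD on fMRI deconvolution. They also argued, by comparing operator norms, that the synthesis formulation should be slower by a factor $k^2$ for signals of length $k$.

In deconvolution, $k$ is a discretization parameter. This suggests a question that we have not found in the literature. *How does the depth of LPGD-Taut depend on the accuracy and on the resolution, and how much of it can learning save?* We consider networks with one learned step size per layer. These are a special case of LPGD-Taut. For the Lasso, Ablin et al. (2019) showed that the deep layers of a large class of convergent networks take this form.

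Existing results do not settle the question. Linear rates for learned ISTA require incoherent dictionaries (Chen et al., 2018), and the local linear rate of PGD (Liang et al., 2014) depends on the grid. The known grid-independent rates for convex gradient methods on sparse measures are polynomial (Chizat, 2022). Active-jump and exchange methods converge linearly under assumptions close to ours, but each of their iterations solves a convex subproblem exactly (Trautmann and Walter, 2021; Flinth et al., 2021).

On general convex problems, step sizes alone give the rate $T^{-1.27\ldots}$ (Bok and Altschuler, 2025), which is almost optimal (Ye and Liu, 2026). With more structure, one can gain much more by following many short steps with one long step. We borrow this idea from Oymak (2021) and Kelner et al. (2022), who treat objectives with separated scales, and from Davis, Drusvyatskiy and Jiang (2024). This last work is the closest to ours. It obtains a local $O(\log^2(1/\epsilon))$ bound for smooth finite-dimensional functions with quartic growth, using adaptive Polyak steps. Our objective is non-smooth, our steps are fixed in advance, and our bound is global, uniform in the dimension and matched by a lower bound.

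The table summarizes our results. The first two rows hold on every problem of our class, from a flat initialization, until the grid scale is reached. The other rows are worst cases over problems, grids and bounded initializations.

| Algorithm | Error after $T$ layers |
|---|---|
| Synthesis PGD | $\Theta(T^{-2/3})$ |
| Analysis PGD | $\Theta(T^{-2})$ |
| Accelerated analysis PGD | $\Omega(T^{-4})$ |
| **Analysis network, best step sizes** | $\exp(-\Theta(\sqrt T))$ |
| **Synthesis network, best step sizes** | unbounded |

Section 2 defines the problems and gives the rates of the untrained algorithms. Section 3 contains the main theorems. All proofs are in the appendix.

**Notations.** A signal $u\in\mathbb R^k$ has *cells* $1,\dots,k$. *Edge* $i$ separates cells $i$ and $i+1$, and it is a *jump* of $u$ if $(Du)_i=u_{i+1}-u_i\ne0$. We write $\|u\|_{TV}=\sum_i|(Du)_i|$, $\widetilde Du=(u_1,Du)$ and $L=\widetilde D^{-1}$. On signals we use the normalized product $\langle u,v\rangle=\frac1k\sum_i u_iv_i$ and the corresponding norms $|u|_1\le|u|_2\le|u|_\infty$. The Euclidean norm is $\|\cdot\|$.

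The primitive of $v$ is $(\mathcal Iv)_i=\frac1k\sum_{l\le i}v_l$ for $0\le i\le k$. The inverse operation is $\eta'_i=k(\eta_i-\eta_{i-1})$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the parameter $M$ of Definition 2.1, never on $k$.

## 2 TV-regularized problems on fine grids

Write the design as $Au=\frac1k\sum_iu_ia_i$ with $a_i\in\mathbb R^m$. Its adjoint for the normalized product is $A^*=kA^\top$. After rescaling, the regularization parameter equals $1$ and the problem is

$$\min_{u\in\mathbb R^k}P(u)=\tfrac12\|x-Au\|^2+\|u\|_{TV}.\tag{1}$$

Let $u^*$ be a solution. We set $E(u)=P(u)-P(u^*)$, $\xi(u)=A^*(Au-x)$ and $\xi^*=\xi(u^*)$.

A sequence $\eta$ *certifies* $u$ if $\eta_0=\eta_k=0$, $|\eta_i|\le1$ for all $i$, and $\eta_i=\operatorname{sign}(Du)_i$ at every jump of $u$. Optimality of $u^*$ means that $\eta^*=\mathcal I\xi^*$ certifies $u^*$.

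### 2.1 Non-degenerate problems

**Definition 2.1.** For $M\ge1$, the class $\mathcal C_k(M)$ consists of the problems $(A,x)$, with any $m$, that satisfy the following conditions.

* **(H1)** $\|a_i\|\le1$, $\|a_{i+1}-a_i\|\le M/k$ and $\|x\|\le M$.
* **(H2)** There are integers $n\ge1$ and $R\ge\max(2,k/M)$, indices $0=s_0<s_1<\dots<s_{n+1}=k$ with gaps at least $3R$, and signs $\sigma_1,\dots,\sigma_n$ such that $\eta^*_{s_j}=\sigma_j$. On each *zone* $Z_j=\{i:|i-s_j|\le R\}$, $1\le j\le n$,
$$\sigma_j\eta^*_i\ge0,\qquad 1/M\le\sigma_jk^2(2\eta^*_i-\eta^*_{i-1}-\eta^*_{i+1})\le M.$$
Outside the zones, $|\eta_i^*|\le1-1/M$.
* **(H3)** Let $s'_j\in\{s_j-1,s_j+1\}$ maximize $\sigma_j\eta^*$, and let $\bar S=\bigcup_{j=1}^n\{s_j,s_j'\}$. Then $|(Du^*)_{s_j}|+|(Du^*)_{s'_j}|\ge1/M$ for each $j$, and $\|Av\|\ge|v|_1/M$ for every $v$ whose jumps lie in $\bar S$.

By strict concavity, the jumps of $u^*$ lie in $\bar S$. Pairs of edges appear because a jump located between grid points is typically split in two (Duval and Peyré, 2017). The definition is a quantitative form of the usual non-degeneracy condition (Duval and Peyré, 2015), as the next statement shows.

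**Proposition 2.2** (Discretization preserves non-degeneracy). *Let $\phi$ be a $C^1$ map from $[0,1]$ to the unit ball of a Hilbert space, let $x$ lie in that space, and let $Au=\int_0^1u\phi$. Let $u^\circ$ be a step function with $n\ge1$ jumps, at points $y_j\in(0,1)$ and with signs $\sigma_j$. Set $\eta^\circ(y)=\int_0^y\langle\phi,Au^\circ-x\rangle$ and assume that*

* *$\eta^\circ(1)=0$, $\eta^\circ(y_j)=\sigma_j$, $(\eta^\circ)''(y_j)\ne0$, and $|\eta^\circ|<1$ away from the $y_j$;*
* *the $2n+1$ vectors $\int_0^1\phi$, $\int_{y_j}^1\phi$, $\phi(y_j)$ are linearly independent.*

*Then there is an $M$ such that, for all large $k$, the restriction of the problem to functions constant on $k$ equal cells belongs to $\mathcal C_k(M)$.*

For a convolution, $\phi(y)=h(\cdot-y)\in L^2(\mathbb R)$ with $0\ne h\in H^1(\mathbb R)$. Linear independence is then automatic, because the Fourier transform of a non-zero compactly supported measure has isolated zeros.

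### 2.2 Unrolled algorithms before training

An *analysis layer* with step $\tau>0$ is

$$\mathcal T_\tau(u)=\operatorname{prox}_{k\tau\|\cdot\|_{TV}}\big(u-\tau\xi(u)\big).\tag{2}$$

This is the LPGD-Taut layer with weights $W_x=k\tau A^\top$, $W_u=\mathrm{Id}-k\tau A^\top A$ and threshold $\mu=k\tau$. A *synthesis layer* acts on $z=\widetilde Du$. With $B=AL$, it is

$$z\mapsto\operatorname{ST}\Big(z-\frac\tau kB^\top(Bz-x),\ \frac\tau k\Big),\tag{3}$$

where the soft-thresholding $\operatorname{ST}$ leaves the first coordinate unchanged. Standard PGD uses $\tau=1/\rho$ in (2) and $\tau=1/\widetilde\rho$ in (3), where $\rho=k\|A\|_2^2$, $\widetilde\rho=\|B\|_2^2/k$, and $\|\cdot\|_2$ is the spectral norm.

**Proposition 2.3** (Exact rates of PGD). *Take any problem in $\mathcal C_k(M)$ and start from the constant signal $u^{(0)}=u_1^*\mathbf 1$.*

1. *Analysis PGD satisfies $cT^{-2}\le E(u^{(T)})\le CT^{-2}$ for $1\le T\le ck$.*
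2. *Synthesis PGD satisfies $cT^{-2/3}\le E(u^{(T)})\le CT^{-2/3}$ for $1\le T\le ck^3$.*

This initialization gives the synthesis method the correct value of its unpenalized coordinate. Reaching an error of order $k^{-2}$ takes about $k$ iterations in one formulation and $k^3$ in the other. This is the factor $k^2$ anticipated by Cherkaoui et al.

The exponent $2/3$ is due to Chizat (2022). The upper bound $T^{-2}$ is the usual consequence of quartic growth (Garrigos et al., 2023), which we verify uniformly in $k$. With momentum, the rate remains polynomial.

**Proposition 2.4** (Accelerated PGD). *Consider $u^{(t+1)}=\mathcal T_{1/\rho}\big(u^{(t)}+\omega_t(u^{(t)}-u^{(t-1)})\big)$, with $u^{(-1)}=u^{(0)}$. There is an absolute constant $M_0$ such that, for every $T\ge1$, some grid size $k$, some problem in $\mathcal C_k(M_0)$ and some $|u^{(0)}|_\infty\le2$ give $E(u^{(T)})\ge cT^{-4}$ for all choices of $\omega_t\in[0,1]$.*

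This covers FISTA with any restart rule.

## 3 Learning the step sizes

The best guarantee of a $T$-layer analysis network is

$$\mathcal E^A_k(T)=\inf_{\tau_1,\dots,\tau_T>0}\ \sup_{(A,x)\in\mathcal C_k(M),\ |u^{(0)}|_2\le M}E(u^{(T)}).$$

We define $\mathcal E^S_k(T)$ in the same way with the layers (3).

### 3.1 Analysis formulation

Our schedule has four parameters $t_0,N,\kappa,w_0$, which depend only on $M$. If $k<1/w_0$, all its steps equal $1$. Otherwise, it starts with $t_0$ unit steps and then runs stages $q=0,1,2,\dots$

> **Stage $q$.** Let $w=\max(2^{-q}w_0,\,1/k)$. Repeat $N$ times: take $\lceil M^3\ln(1/w)\rceil$ steps of size $1$, then one step of size $\kappa/w$.

**Theorem 3.1** (Grid-independent depth). *For every $M$, the parameters can be chosen so that, for every $k$, every problem in $\mathcal C_k(M)$, every $|u^{(0)}|_2\le M$ and every $T\ge1$,*

$$E(u^{(T)})\le C\exp\Big(-c\max\Big\{\sqrt T,\ \frac T{\ln k}\Big\}\Big).$$

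*In particular, accuracy $\epsilon\le1/2$ is reached with $O\big(\ln(1/\epsilon)\cdot\ln\min(k,1/\epsilon)\big)$ layers.*

The reason is that PGD quickly finds the plateaus of $u^*$ but sharpens its jumps slowly. Once the jumps are blurred over a width $w$, a step of order $1/w$ removes a fixed fraction of the error. Such a step also amplifies errors in the plateau levels by $1/w$, so the unit steps are used to damp them first. The proof must control the long step although the set of jumps is still changing. We do this with an explicit certificate and the fact that prox-TV is non-expansive in $\ell_1$.

The logarithmic cost of damping cannot be avoided.

**Theorem 3.2** (Matching lower bound). *There are absolute constants $M_0,k_0,C$ such that, for $M\ge M_0$, all odd $k\ge k_0$ and all $T\ge1$,*

$$\mathcal E_k^A(T)\ge\frac1{16k^2}\exp\Big(-\frac{CT}{\ln k}\Big).$$

Taking $\ln k$ of order $\sqrt T$ and combining the two theorems gives, as $T\to\infty$,

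$$\sup_k\mathcal E_k^A(T)=\exp\big(-\Theta(\sqrt T)\big).$$

On a given large odd grid, the optimal depth for $\epsilon\le k^{-3}$ is $\Theta(\ln k\cdot\ln(1/\epsilon))$. Theorem 3.2 makes no stability assumption, so the intermediate layers may be arbitrarily far from the solution.

### 3.2 Synthesis formulation

The same problems and initializations admit no such guarantee in the synthesis variables.

**Theorem 3.3** (No grid-independent synthesis schedule). *For $M\ge M_0$ and every fixed $T$, $\mathcal E_k^S(T)\to\infty$ as $k\to\infty$ through odd values.*

The proof starts the network from a uniformly bounded sawtooth. Steps that stay bounded as $k$ grows cannot remove its teeth. The first unbounded step creates a residual that later layers cannot repair.

## 4 Conclusion

One scalar per layer reduces the depth of unrolled analysis PGD from $\epsilon^{-1/2}$ to $\log^2(1/\epsilon)$, uniformly in the resolution, and this depth is optimal. For networks that learn step sizes, this proves a worst-case separation between the analysis and synthesis formulations.

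The constants are not optimized, and we report no experiments. The class covers smooth designs such as convolutions, but not designs with i.i.d. entries. The lower bounds of Section 3 concern a schedule shared by the whole class and a worst-case initialization. They leave open what can be gained by tuning to a single operator, by learning full weight matrices, or by starting the synthesis network from a flat signal.

## A Preliminary results

Throughout, $u^+=\mathcal T_\tau(u)$, $\Delta=u^+-u$ and $\xi=\xi(u)$. By (H1), $\|Av\|\le|v|_1$ and $|A^*r|_\infty\le\|r\|$. Together with (H3), this gives $M^{-2}\le\rho\le1$. Note also that $n\le M$.

### A.1 Properties of prox-TV

If $\eta_0=\eta_k=0$, summation by parts gives $\langle\eta',v\rangle=-\sum_i\eta_i(Dv)_i$. The subgradients of $\|\cdot\|_{TV}$ at $v$ are therefore the vectors $-\eta'$ with $\eta$ certifying $v$. Hence

$$v=\operatorname{prox}_{k\tau\|\cdot\|_{TV}}(g)\iff v=g+\tau\eta'\text{ for some }\eta\text{ certifying }v.\tag{4}$$

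In particular, $\eta^+=\mathcal I(\xi+\Delta/\tau)$ certifies $u^+$. The next two properties are classical.

**Lemma A.1.** *If $v,\tilde v$ are the images of $g,\tilde g$ under the same prox-TV, then $|v-\tilde v|_1\le|g-\tilde g|_1$. Moreover, $|(Dv)_i|\le|(Dg)_i|$ for all $i$.*

*Proof.* Let $\eta,\tilde\eta$ be given by (4), and let $\varphi=\operatorname{sign}(v-\tilde v)$. Then

$$|v-\tilde v|_1=\langle\varphi,g-\tilde g\rangle-\tau\sum_i(\eta_i-\tilde\eta_i)(D\varphi)_i.$$

If $(D\varphi)_i>0$, then $(Dv)_i>(D\tilde v)_i$, so $\eta_i\ge\tilde\eta_i$. The opposite sign is symmetric. The sum is thus non-negative, which proves the first claim.

If $(Dv)_i>0$, then $\eta$ is maximal at $i$, so $\eta'_{i+1}\le\eta'_i$ and $(Dv)_i\le(Dg)_i$. Negative jumps are symmetric. ∎

### A.2 Descent and growth

Expanding the quadratic term around $u^*$ gives

$$E(u)=\tfrac12\|A(u-u^*)\|^2+\sum_i\big(|(Du)_i|-\eta_i^*(Du)_i\big).\tag{5}$$

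Every term is non-negative, so $|\xi-\xi^*|_\infty\le\sqrt{2E(u)}$.

The point $u^+$ minimizes the $1/\tau$-strongly convex function $\langle\xi,v\rangle+\|v\|_{TV}+|v-u|_2^2/(2\tau)$. Hence, for all $\tau>0$ and all $v$,

$$E(u^+)\le E(v)+\frac{|v-u|_2^2-|v-u^+|_2^2-|\Delta|_2^2}{2\tau}+\tfrac12\|A\Delta\|^2.\tag{6}$$

For a constant step $\tau\le1/\rho$, this yields the standard bounds

$$|\Delta|_2^2\le2\tau\big(E(u)-E(u^+)\big),\qquad E(u^{(t)})\le E(v)+\frac{|v-u^{(0)}|_2^2}{2\tau t}.\tag{7}$$

For $i\in Z_j$, let $\ell_i=|i-s_j|/k$. Let $\delta_{s_j}=0$, and otherwise let $\delta_i=k\sigma_j(\eta^*_{i^\circ}-\eta_i^*)$, where $i^\circ$ is the neighbour of $i$ closer to $s_j$.

By (H2), the slopes $\delta_{s_j\pm1}$ are non-negative and their sum lies in $[1/(Mk),M/k]$. Each further edge away from $s_j$ increases $\delta$ by an amount in the same interval. Also, $1-\sigma_j\eta_i^*$ is $1/k$ times the sum of the slopes from $s_j$ to $i$. It follows that

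$$\frac{\delta_i}M\le\ell_i\le M\delta_i+\frac1k,\qquad\frac{\ell_i\delta_i}{2M^2}\le1-\sigma_j\eta_i^*\le\ell_i\delta_i.\tag{8}$$

Let $\operatorname{dist}_i=\min_{s\in\bar S}|i-s|/k$. On the side of $s_j$ opposite to $s_j'$, the first slope is at least $1/(2Mk)$. Summing the slopes on each side gives $1-|\eta_i^*|\ge\operatorname{dist}_i^2/(2M)$ on the zones. By (H2), this inequality also holds outside them.

**Lemma A.2** (Growth). *We have $|u^*|_\infty\le C$. If $E(u)\le d^2\le1$ and $w=\max(d,1/k)$, then*

$$\|u\|_{TV}\le C,\qquad|u-u^*|_1\le Cd,\qquad|u-u^*|_2^2\le Cd^2/w.$$

*Proof.* Since $P(u^*)\le P(0)\le M^2/2$, the quantities $\|u\|_{TV}$, $\|u^*\|_{TV}$ and $\|Au^*\|$ are bounded. By (H3), so is $|u^*|_\infty\le|u^*|_1+\|u^*\|_{TV}$.

Form $\bar u$ by keeping $u_1$ and moving each jump of $u$ to a nearest point of $\bar S$. By Cauchy–Schwarz and (5),

$$|u-\bar u|_1\le\sum_i|(Du)_i|\operatorname{dist}_i\le\sqrt{2M\|u\|_{TV}E(u)}\le Cd.$$

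By (H3), $|\bar u-u^*|_1\le M\big(\|A(u-u^*)\|+|u-\bar u|_1\big)\le Cd$. Finally, $v=u-u^*$ satisfies $|v|_2^2\le|v|_1|v|_\infty$ and $|v|_\infty\le\min(C,k|v|_1)$. ∎

Suppose $1\le\tau\le1/\rho$ and $E(u)\le1$. Apply (6) with $v=u+\theta(u^*-u)$, where $\theta$ is a small constant times $\max(\sqrt{E(u)},1/k)$. Convexity and Lemma A.2 give

$$E(u^+)\le\Big(1-c\max\big(\sqrt{E(u)},1/k\big)\Big)E(u).\tag{9}$$

### A.3 A low-pass example

In this subsection all constants are absolute. Let $k=2s+1$ be large, $y_i=(i-\frac12)/k$ and $\alpha\in[\frac12,1]$. Set

$$a_i=\tfrac{\sqrt\alpha}2(1,\cos\pi y_i,\cos2\pi y_i),\quad u_i^*=\operatorname{sign}(i-s-1),\quad x=Au^*-\Big(0,\tfrac{4k}{\sqrt\alpha}\tan\tfrac\pi{2k},0\Big).$$

Then $\xi_i^*=2k\tan(\frac\pi{2k})\cos\pi y_i$ and $\eta_i^*=\sin(\frac{\pi i}k)/\cos(\frac\pi{2k})$. This sequence certifies $u^*$, whose jumps are $s$ and $s+1$. Conditions (H1) and (H2) hold with $n=1$, $s_1=s$, $R=\lfloor s/3\rfloor$ and an absolute $M$.

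Let $\chi$ be the indicator of cell $s+1$ minus the constant $1/k$. The signals with jumps in $\bar S=\{s,s+1\}$ are spanned by $\mathbf1,u^*,k\chi$, which have $|\cdot|_1\le2$. By symmetry, their images under $A$ are $\sqrt\alpha/2$ times

$$(1,0,0),\qquad(0,-2/\pi+o(1),0),\qquad(0,0,-1).$$

So (H3) holds too, and the problem lies in $\mathcal C_k(M_0)$ for an absolute $M_0$.

**Lemma A.3** (Two exact modes). *Let $\nu=\alpha/(4(k-1))$.*

1. *For every real $p$, $\mathcal T_\tau(u^*+p\mathbf1)=u^*+(1-\tau\alpha/4)p\mathbf1$ and $E(u^*+p\mathbf1)\ge p^2/16$.*
2. *If $|p|\le1$ and $|(1-\tau\nu)p|\le1$, then $\mathcal T_\tau(u^*+p\chi)=u^*+(1-\tau\nu)p\chi$. Moreover, $E(u^*+p\chi)\ge p^2/(16k^2)$.*

*Proof.* The bounds on $E$ follow from (5). The first identity follows from (4) and $A^*A\mathbf1=\frac\alpha4\mathbf1$.

For the second, let $v=A^*A\chi-\nu\chi$, so that $v_i=-\frac\alpha{4k}\cos2\pi y_i-\nu\chi_i$. This vector is symmetric, has zero mean, vanishes on the central cell, and satisfies $|v|_\infty\le1/(2k)$. Thus $\mathcal Iv$ vanishes at $0,s,s+1,k$, and

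$$|(\mathcal Iv)_i|\le\operatorname{dist}_i/(2k)\le\operatorname{dist}_i^2/2.$$

On the other hand, $0\le\eta_i^*\le\cos(\pi\operatorname{dist}_i)\le1-2\operatorname{dist}_i^2$. The proposed output is non-decreasing with jumps in $\bar S$, so $\eta^*+p\,\mathcal Iv$ certifies it. Now apply (4). ∎

## B Proofs for Section 2

### B.1 Proof of Proposition 2.2

Here $a_i$ is the mean of $\phi$ on cell $i$, so (H1) holds. Only the finite-dimensional span of $x$ and the $a_i$ matters.

Let $u^{[k]}$ be a discrete solution. Rounding the jumps of $u^\circ$ to the grid shows that $P(u^{[k]})\le P(u^\circ)+o(1)$. Identity (5) also holds with $u^\circ$ and $\eta^\circ(i/k)$ in place of $u^*$ and $\eta_i^*$. This has two consequences.

First, $Au^{[k]}\to Au^\circ$. The discrete certificates are therefore samples of functions that converge to $\eta^\circ$ in $C^2$.

Second, the variation of $u^{[k]}$ outside any neighbourhood of the $y_j$ tends to zero. Moving every jump to the nearest $y_j$ thus changes $u^{[k]}$ by $o(1)$ in $L^1$. By linear independence, the net jump of $u^{[k]}$ near $y_j$ converges to that of $u^\circ$. In particular, we can choose jumps $s_j$ with $s_j/k\to y_j$, and then $\eta^*_{s_j}=\sigma_j$ for large $k$.

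The $C^2$ convergence now gives (H2) with $R=\lfloor rk\rfloor$ for a small fixed $r$. The convergence of the net jumps gives the first part of (H3).

Finally, the signals with jumps in $\bar S$ are spanned by $\mathbf1$, the indicators of $\{l>s_j\}$, and $k$ times the indicators of the cells between $s_j$ and $s_j'$. These have $|\cdot|_1\le1$, and their images converge to the $2n+1$ independent vectors. This gives the second part of (H3). ∎

### B.2 Proof of Proposition 2.3

We first show that a blurred jump forces an error.

**Claim.** *Let $1/k\le\ell\le1/M$. If $|u_i-u_{i'}|\le1/(2M)$ whenever $|i-i'|\le2\ell k$, then $E(u)\ge c\ell^2$.*

Write $\{s_1,s_1'\}=\{s,s+1\}$. For $1\le l\le\ell k$, the values of $u^*$ on the two cells $s+1\pm l$ differ by at least $1/M$. Hence $|u-u^*|_1\ge\lfloor\ell k\rfloor/(2Mk)\ge\ell/(4M)$, and Lemma A.2 proves the claim.

*Analysis.* By (7), $E$ is bounded throughout and is at most $1$ after $C$ steps. By (9), $E^{-1/2}$ then increases by at least $c$ per step. This is the upper bound.

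Since the residuals are bounded, (H1) gives $|(D\xi)_i|\le C/k$. Lemma A.1 then gives $|(Du^{(T)})_i|\le CT/k$. The claim with $\ell=c/T$ is the lower bound.

*Synthesis.* This is PGD for the norm $|v|_S=\sqrt k\|\widetilde Dv\|$, so (7) holds in that norm with $\tau=1/\widetilde\rho$. From $\|Av\|\le|v|_\infty\le|v|_S$ we get $\widetilde\rho\le1$. Testing with $v_i=\min(1,2Mi/k)$ and using $\|A\mathbf1\|\ge1/M$ gives $\widetilde\rho\ge c$.

For the upper bound we follow Chizat (2022). Form $v$ by spreading the total jump of $u^*$ in $Z_j$ uniformly over the edges with $\ell_i\le\ell$, where $\ell k\in\{1,\dots,R\}$. By (5) and (8), $E(v)\le C\ell^2$. Also $|v-u^{(0)}|_S^2\le C/\ell$. Choosing $\ell$ of order $t^{-1/3}$ in (7) gives $E(u^{(t)})\le Ct^{-2/3}$ for $1\le t\le k^3$.

By (7) and Cauchy–Schwarz, the path between times $2^q$ and $2^{q+1}$ has $|\cdot|_S$-length at most $C\big(2^qE(u^{(2^q)})\big)^{1/2}\le C2^{q/6}$. The first step has bounded length. Hence $|u^{(T)}-u^{(0)}|_S\le CT^{1/6}$.

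Since $u^{(0)}$ is constant, two values of $u^{(T)}$ at most $2\ell k$ cells apart differ by at most $C\sqrt\ell\,T^{1/6}$. Apply the claim with $\ell=cT^{-1/3}$. ∎

### B.3 Proof of Proposition 2.4

Use the example of Section A.3 with $\alpha=1$, so that $\rho=1/4$ and $\nu/\rho=1/(k-1)$. Choose an admissible $k$ with $2T^2<k\le CT^2$, and start from $u^*+\chi$.

By Lemma A.3 and induction on $t\le T$, we have $u^{(t)}=u^*+p_t\chi$ with

$$0\le p_{t-1}-p_t\le\frac t{k-1},\qquad1-\frac{t^2}{k-1}\le p_t\le1.$$

Indeed, these bounds keep the extrapolated amplitude in $[0,1]$, so each decrement exceeds the previous one by at most $1/(k-1)$. Thus $p_T\ge1/2$ and $E(u^{(T)})\ge1/(64k^2)$. ∎

## C Proofs for Section 3

### C.1 Effect of one layer

Call $u$ *$d$-localized* if each jump $i$ of $u$ lies in some zone $Z_j$, has sign $\sigma_j$, and satisfies $\delta_i\le d$. We always write $w=\max(d,1/k)$. By (8), such jumps have $\ell_i\le(M+1)w$.

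For $0\le j\le n$, let $F_j$ be the set of cells $l$ with $s_j+R<l\le s_{j+1}-R$. It has at least $k/M$ elements. A signal $v$ whose jumps lie in the zones takes a single value $v(F_j)$ on $F_j$, and

$$|v(F_j)|\le M|v|_1.\tag{10}$$

Let $V$ be the space of signals with jumps in $\{s_1,\dots,s_n\}$. The orthogonal projection $\Pi$ onto $V$ averages over the blocks between these edges. We define the plateau gradient

$$\gamma=\gamma(u)=\Pi(\xi-\xi^*)=\Pi A^*A(u-u^*).$$

It satisfies $|\gamma|_\infty\le\sqrt{2E(u)}$.

**Lemma C.1** (A layer is nearly a gradient step on the plateaus). *There are $d_1,C_1>0$ with the following property. If $d\le d_1$, $u$ is $d$-localized, $E(u)\le d^2$ and $\tau|\gamma|_\infty\le1/(4M)$, then*

$$|\Delta+\tau\gamma|_1\le C_1\tau dw.$$

*Proof.* We build a point whose prox-TV is known exactly, and then apply Lemma A.1.

*A certificate.* Let $\hat\eta=\mathcal I(\xi-\gamma)$. The difference $\hat\eta-\eta^*=\mathcal I(\mathrm{Id}-\Pi)(\xi-\xi^*)$ vanishes at $s_0,\dots,s_{n+1}$, and its slope is at most $3d$ in absolute value.

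Let $U_j=\{i\in Z_j:\delta_i\le6M^2d\}$, which is an interval containing $s_j$. For $i\in Z_j\setminus U_j$, (8) gives

$$|\hat\eta_i|\le1-\frac{\ell_i\delta_i}{2M^2}+3d\ell_i\le1.$$

Outside the zones, $|\hat\eta_i|\le1-1/M+3d\le1$ if $d_1$ is small. Define $\eta=\sigma_j$ on each $U_j$ and $\eta=\hat\eta$ elsewhere. Then $\eta$ certifies every $d$-localized signal.

On $U_j$, the sequence $\eta-\hat\eta$ vanishes at $s_j$ and has slope at most $Cd$. By (8), $\ell_i\le Cw$ there. Its total variation, including the returns to zero at both ends of $U_j$, is therefore at most $Cdw$. That is,

$$|\eta'-\xi+\gamma|_1\le Cdw.\tag{11}$$

*A comparison point.* Let $J_j=\sum_{i\in Z_j}|(Du)_i|=\sigma_j\big(u(F_j)-u(F_{j-1})\big)$. By (H3), (10) and Lemma A.2, $J_j\ge1/M-Cd\ge1/(2M)$ if $d_1$ is small.

Form $\tilde\gamma$ from $\gamma$ by keeping the first value and distributing the jump at $s_j$ over the edges $i\in Z_j$, with weights $|(Du)_i|/J_j$. Then $|\tilde\gamma-\gamma|_1\le Cw|\gamma|_\infty\le Cdw$.

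Since $\tau|(D\gamma)_{s_j}|\le1/(2M)\le J_j$, subtracting $\tau\tilde\gamma$ from $u$ reverses no jump and creates none. So $\tilde u=u-\tau\tilde\gamma$ is $d$-localized. By (4), it is the prox-TV of $\tilde u-\tau\eta'$. Lemma A.1 and (11) now give

$$|u^+-\tilde u|_1\le\tau|\eta'-\xi+\tilde\gamma|_1\le C\tau dw.$$

Adding $\tau|\tilde\gamma-\gamma|_1$ completes the proof. ∎

A *half-zone* $H$ is one of the two components of some $Z_j\setminus\{s_j\}$. We write

$$\operatorname{var}_H(u,b)=\sum_{i\in H,\ \delta_i>b}|(Du)_i|.$$

**Lemma C.2** (Jumps sharpen). *Assume the hypotheses of Lemma C.1, with $d_1$ small enough, and let $\zeta=\sqrt{2E(u)}+C_1dw$. Then every jump of $u^+$ lies in some zone $Z_j$ and has sign $\sigma_j$. Moreover, for every half-zone $H$ and every $b\ge2(M+1)\zeta$,*

$$\operatorname{var}_H(u^+,b)\le\big(\operatorname{var}_H(u,b)-\tau b/2\big)_+.$$

*Proof.* Lemma C.1 gives $|\Delta|_1\le\tau\zeta$. Hence $\max_i|\eta_i^+-\eta_i^*|\le2\zeta<1/M$ for small $d_1$, and (H2) gives the first claim. By (10), $|\Delta(F_j)|\le M\tau\zeta$.

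By reflection and change of sign, we may assume that $H$ is the right half of $Z_j$ and that $\sigma_j=1$. If $\operatorname{var}_H(u^+,b)=0$, there is nothing to prove. Otherwise, let $i$ be the leftmost jump of $u^+$ in $H$ with $\delta_i>b$.

Since $\eta_i^+=1\ge\eta_{i-1}^+$, we have $\xi_i+\Delta_i/\tau\ge0$. Also $\xi_i\le\xi_i^*+\zeta=-\delta_i+\zeta$. Thus $\Delta_i\ge\tau(b-\zeta)$, and

$$\begin{aligned}\operatorname{var}_H(u^+,b)&=u^+(F_j)-u_i^+=\big(u(F_j)-u_i\big)+\Delta(F_j)-\Delta_i\\&\le\operatorname{var}_H(u,b)+M\tau\zeta-\tau(b-\zeta).\end{aligned}$$

The assumption on $b$ gives the result. ∎

### C.2 Proof of Theorem 3.1

Choose $\beta\le1$ and $w_0\le\min\big(d_1,1/(8M)\big)$ such that

$$2(M+1)\big(\sqrt{2\beta}+C_1w_0\big)\le\tfrac12.$$

If $k<1/w_0$, then (7) and (9) give $E(u^{(T)})\le Ce^{-cT}$, which suffices. We therefore assume $k\ge1/w_0$.

For $d\le w_0$, say that $u$ is *in state $d$* if it is $d$-localized and $E(u)\le\beta d^2$. Consider a step from such a point with $\tau|\gamma|_\infty\le1/(4M)$. Lemma C.2 applies with $b=d$ and with $b=d/2$, and gives

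$$u^+\text{ is }d\text{-localized},\qquad\operatorname{var}_H(u^+,d/2)\le\big(\operatorname{var}_H(u,d/2)-\tau d/4\big)_+.\tag{12}$$

We show that the first $t_0$ steps reach state $w_0$. We then show that stage $q$ leads from state $d=2^{-q}w_0$ to state $d/2$, without leaving state $d$.

*Initial steps.* By (7), after $t_0$ unit steps we have $E\le C/t_0$, and the last step has $|\Delta|_2\le C/\sqrt{t_0}$. Its certificate $\eta^+$ is thus within $C/\sqrt{t_0}$ of $\eta^*$. For large $t_0$, (H2) places all jumps in the zones with the correct signs. By (8), they satisfy

$$\delta_i^2\le2M^3(1-\sigma_j\eta_i^*)\le C/\sqrt{t_0}.$$

A large enough $t_0$, depending only on $M$, gives state $w_0$.

*Unit steps.* In state $d$, $|\gamma|_\infty\le\sqrt2d\le1/(4M)$. So (7) and (12) show that a unit step preserves the state.

On $V$ we have $|v|_\infty\le M|v|_1$, and (H3) gives $\|Av\|^2\ge M^{-3}|v|_2^2$. The symmetric operator $\Pi A^*A$ on $V$ thus has its spectrum in $[M^{-3},1]$. Since

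$$\gamma(u^+)=(\mathrm{Id}-\Pi A^*A)\gamma+\Pi A^*A(\Delta+\gamma),$$

Lemma C.1 yields $|\gamma(u^+)|_2\le(1-M^{-3})|\gamma|_2+C_1dw$. After $\lceil M^3\ln(1/w)\rceil$ unit steps, we therefore have

$$|\gamma|_\infty\le C_2dw,\qquad C_2=M(\sqrt2+M^3C_1).$$

*The long step.* Now let $\tau=\kappa/w$ with $\kappa\le1/(4MC_2)$. Then $\tau|\gamma|_\infty\le1/(4M)$. So (12) holds, and Lemma C.1 gives $|\Delta|_1\le(C_1+C_2)\kappa d$.

Apply (6) with $v=u+\theta(u^*-u)$ and $\theta=\kappa^{3/2}$. By convexity and Lemma A.2,

$$E(u^+)\le(1-\theta)E(u)+\frac{\theta^2w}{2\kappa}\cdot\frac{Cd^2}w+\tfrac12|\Delta|_1^2\le(1-\theta)E(u)+C_3\kappa^2d^2,$$

where $C_3$ does not depend on $\kappa$. Decrease $\kappa$ so that $C_3\sqrt\kappa\le\beta/8$. Then

$$E(u^+)\le(1-\theta)E(u)+\theta\beta d^2/8,\tag{13}$$

so the long step also preserves state $d$.

*One stage.* If $N\ge(\ln8)/\theta$, then (13) gives $E\le\beta d^2/4$ at the end of the stage. It remains to halve the localization parameter.

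At the start of the stage, $\operatorname{var}_H(u,d/2)\le Cd/w$. For $d\ge1/k$, this is the bound $\|u\|_{TV}\le C$. For $d<1/k$, each edge in the sum has $1-\sigma_j\eta_i^*\ge\delta_i/k>d/(2k)$, so (5) bounds the sum by $2kd=2d/w$.

By (12), this quantity never increases. Each long step lowers it by $\kappa d/(4w)$ or makes it zero. If also $N\ge4C/\kappa$, it vanishes by the end of the stage for every $H$. The stage then ends in state $d/2$.

*Counting layers.* During stage $q$ we have $E\le4^{-q}$. The number of layers up to the end of that stage is at most $C(q+1)\min(q+1,\ln k)$. If layer $T$ belongs to stage $q$, it follows that $q+1\ge c\max(\sqrt T,T/\ln k)$. For $1\le T\le t_0$, (7) gives $E\le C$. This proves the theorem. ∎

### C.3 Proof of Theorem 3.2

For $\alpha$ uniform on $[\frac12,1]$ and all $z\ge0$,

$$\mathbb E\ln|1-\alpha z|\ge\ln(1+z)-C,\qquad\mathbb E\ln\min(1,|1-\alpha z|)\ge-C\min(1,z).\tag{14}$$

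For $z\le1/2$, use $\ln(1-\alpha z)\ge-2z$. For $z\ge4$, use $|1-\alpha z|\ge z/4\ge1$. In between, the expectations are bounded because the logarithm is locally integrable.

Fix any schedule and consider the problems of Section A.3. We may assume that the worst-case error of the schedule is at most $1/16$.

*The constant mode limits the long steps.* Start from $u^*+\mathbf1$. Lemma A.3 gives $\prod_t|1-\alpha\tau_t/4|\le1$ for every $\alpha$. Averaging the logarithm with (14) gives $\sum_t\ln(1+\tau_t)\le CT$. By concavity, $\min(1,\tau/k)\le\ln(1+\tau)/\ln(1+k)$. Hence

$$\sum_t\min(1,\tau_t/k)\le CT/\ln k.$$

*The second mode then decays slowly.* By this bound and the second part of (14), some $\alpha$ satisfies

$$\prod_{t=1}^T\min(1,|1-\tau_t\nu|)\ge e^{-CT/\ln k}.$$

Let $Q_t=\prod_{l\le t}(1-\tau_l\nu)$, with $Q_0=1$. Let $t^*$ maximize $|Q_t|$ over $0\le t\le T$, and start from $u^*+\chi/|Q_{t^*}|$.

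All the amplitudes $Q_t/|Q_{t^*}|$ lie in $[-1,1]$, so Lemma A.3 applies at every layer. The final amplitude has modulus $\prod_{t>t^*}|1-\tau_t\nu|\ge e^{-CT/\ln k}$. The error bound of Lemma A.3 concludes the proof. ∎

### C.4 Proof of Theorem 3.3

Fix $T$. Suppose that, along a sequence of odd $k\to\infty$, there are synthesis schedules with worst-case error at most $\Gamma<\infty$. We use the problems of Section A.3, and $c,C$ are again absolute.

The columns of $B$ are $b_i=\frac1k\sum_{l\ge i}a_l$. For $\alpha=1$, the matrix $G=BB^\top/k$ converges to the Gram matrix of non-zero multiples of $1-y$, $\sin\pi y$ and $\sin2\pi y$. For general $\alpha$, its eigenvalues are therefore $\alpha\nu_1,\alpha\nu_2,\alpha\nu_3$ with $\nu_l\in[c,1]$.

Write $r=Bz-x$. A layer (3) has the form

$$z^+=z-\frac\tau k(B^\top r+\varsigma),\qquad r^+=(\mathrm{Id}-\tau G)r-\frac\tau kB\varsigma,\tag{15}$$

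for some $\varsigma$ with $\varsigma_1=0$ and $|\varsigma|_\infty\le1$. In particular, $\|B\varsigma\|/k\le1$.

*All residuals stay bounded.* Let $\Lambda_t=\min_l|1-\alpha\nu_l\tau_t|/(1+\tau_t)$. Each of the three ratios is at most $1$, so $\Lambda_t$ is at least their product. By (14), for each $k$ we can fix $\alpha$ with $\prod_t\Lambda_t\ge e^{-CT}$. By (15),

$$\|r^{(t-1)}\|\le\max(1,\|r^{(t)}\|)/\Lambda_t.$$

The final residual satisfies $\|r^{(T)}\|^2\le2\Gamma+M^2$. Hence all residuals are bounded, uniformly in $k$ and in the admissible initialization.

Pass to a subsequence along which each step is either bounded or tends to infinity. Let $t$ be the first index with $\tau_t\to\infty$, or $t=T+1$ if there is none. Let $\Sigma$ be a bound on $\tau_1+\dots+\tau_{t-1}$.

*A sawtooth with constant residual.* Fix a large integer $K$, independent of $k$. Let $\psi_i$ be the fractional part of $Ki/k$, and let $\bar\varsigma=(0,\operatorname{sign}D\psi)$. All but at most $K+1$ entries of $\bar\varsigma$ equal $1$. Define

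$$\bar r=-G^{-1}B\bar\varsigma/k,\qquad g=-B^\top\bar r.$$

Then $\|\bar r\|\le C$, $|g|_\infty\le C$ and $B(g-\bar\varsigma)=0$.

Let $v$ be the combination of the three orthogonal rows of $A$ that solves $A(\psi+v)-x=\bar r$. It satisfies $|v_i|\le C$ and $|(Dv)_i|\le C/k$, with $C$ independent of $K$. After enlarging $M_0$ if necessary, $u^{(0)}=\psi+v$ is an admissible initialization.

For large $k$, the differences of $u^{(0)}$ have the signs of $D\psi$ and modulus at least $(K-C)/k$. As long as these signs persist, (15) reads $z^+=z+\frac\tau k(g-\bar\varsigma)$, and the residual remains $\bar r$. The first $t-1$ layers thus move each coordinate by at most $C\Sigma/k$. For $K>C(1+\Sigma)$, the signs do persist through these layers.

If $t=T+1$, the output has total variation at least $\big(K-C(1+\Sigma)\big)/2$. For large $K$, this contradicts the bound $\Gamma$.

*The first unbounded step.* Suppose now that $t\le T$. Let $\omega_i=(k+1-i)/k$. The first row of $B$ is proportional to $\omega$, so $B(g-\bar\varsigma)=0$ gives

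$$\frac1k\sum_i\omega_i(g_i-1)=O(K/k).$$

Since $\|b_i\|\le\omega_i$, we have $|g_i|\le1/2$ wherever $\omega_i\le c$. These indices contribute at most $-c$ to the left-hand side. Therefore $\frac1k\sum_i(g_i-1)_+\ge c$ for large $k$.

Let $z$ be the input of layer $t$. It satisfies $\sum_i|z_i|\le2K+C(1+\Sigma)$. Soft-thresholding is monotone and 1-Lipschitz, so for $i\ge2$,

$$\Big|z_i^+-z_i-\frac{\tau_t}k\operatorname{ST}(g_i,1)\Big|\le|z_i|,$$

while $z_1^+-z_1=\tau_tg_1/k$. It follows that

$$-\bar r^\top(r^{(t)}-\bar r)=\sum_ig_i(z_i^+-z_i)\ge\frac{\tau_t}k\sum_i(g_i-1)_+-C\sum_i|z_i|\longrightarrow\infty.$$

This contradicts the boundedness of the residuals. ∎
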